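# High-Dimensional Tail Index Regression with Approximately Pareto Tails: Inference and Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing theory for high-dimensional tail index regression assumes that the exceedances of a common threshold have a nondegenerate design. If the tail is only approximately Pareto, the threshold must diverge, and this assumption typically fails. We avoid it with estimated, covariate-dependent thresholds. First, we construct a regularized estimator that attains the minimax rate $\tau_n=(s_0\log p/n)^{\rho/(2\rho+1)}$, where $s_0$ is the sparsity and $\rho$ is the second-order parameter. Second, we construct an asymptotically normal debiased estimator. Third, we show that the minimax rate for one coefficient is
$$r_n+\tau_n^2+\min(r_n,\tau_n^2)\log n,\qquad r_n=n^{-\rho/(2\rho+1)},$$
and that the debiased estimator attains it. For exactly Pareto tails, we weaken the sparsity condition of Sasaki, Tao and Wang (2024) to $s_0\log p\ll\sqrt n$ and show that this order is sharp.

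## 1 Introduction

Inference about heavy tails starts from an approximation: beyond a high threshold, the distribution is close to a Pareto law. Suppose that the relative error at tail probability $u$ is of order $u^\rho$ (Hall, 1982). Then the Pareto exponent can be estimated from $n$ observations at the rate $r_n=n^{-\rho/(2\rho+1)}$, and no faster (Hall and Welsh, 1984). Tail index regression lets the exponent depend on covariates through $\alpha(x)=\exp(x^\top\theta_0)$ (Beirlant and Goegebeur, 2003; Wang and Tsai, 2009).

Sasaki, Tao and Wang (2024), henceforth STW, study this model when $\theta_0\in\mathbb R^p$ is $s_0$-sparse and $p$ is large. They assume that the tail is exactly Pareto above a deterministic threshold $w_n$, and that the eigenvalues of $\mathbb E[XX^\top\mid Y>w_n]$ stay away from zero. With $n_0$ exceedances, their penalized likelihood estimator has error of order $\sqrt{s_0\log p/n_0}$ if $s_0^2\log p\ll n_0$. Their debiased estimator is asymptotically normal if
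$$s_0\{\log(p\vee n_0)\}^{3/2}\ll\sqrt{n_0}.\tag{1.1}$$

An example shows why the exact Pareto assumption is hard to remove. Let $X=(1,D)$ with $D$ a fair coin, and for $y\ge1$ let
$$\mathbb P(Y>y\mid D=0)=(y^{-1}+y^{-2})/2,\qquad \mathbb P(Y>y\mid D=1)=y^{-3}.$$
The bias in the first group is of order $1/w_n$, so $w_n$ must diverge. The share of the second group among the exceedances then vanishes, and so does the smallest eigenvalue. The standard error in that group is of order $(w_n^3/n)^{1/2}$, and the best common threshold gives the rate $n^{-1/5}$. Our method gives $n^{-1/3}$, even when polynomially many irrelevant coins are added to $X$.

Yang (2025) identified this loss of rank as a general feature of the model. Geng, Peng, Zou and Cui (2026) allow approximately Pareto tails in high dimensions, but they impose the eigenvalue condition at a diverging common threshold. Peng, Li and Song (2026) allow a degenerating design in fixed-dimensional specification tests. Chen and Zhou (2026) obtain high-dimensional inference for the scale of the tail when the index does not depend on covariates. We know of no earlier minimax result for high-dimensional tail index regression.

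We make three contributions. First, we obtain convergence rates and asymptotic normality under an approximately Pareto tail with an arbitrary bounded scale function (Theorems 1 and 2). The design conditions are needed only at a fixed baseline.

Second, we determine the minimax rates for the whole vector and for one coefficient, including logarithmic factors (Theorem 3). The rate for one coefficient has four regimes. The middle two have the following source. Covariate effects that are too small to learn act as unobserved heterogeneity in the index, and raising the threshold selects on that heterogeneity.

Third, we return to the exact model. There we obtain the conclusion of STW's normality theorem, for a modified estimator, under strictly weaker assumptions (Theorem 4).

Several ingredients come from earlier work. Beirlant and Goegebeur (2003) threshold power-transformed responses, and Northrop and Jonathan (2011) set thresholds by quantile regression. Our pilot is a penalized quantile regression (Belloni and Chernozhukov, 2011), and we analyze both penalized steps by the localization argument of van de Geer (2008). The debiasing weights follow Javanmard and Montanari (2014) and Athey, Imbens and Wager (2018). That additional covariate observations help debiasing is known for linear models (Javanmard and Montanari, 2018). One of our scores removes a second-order bias, in the spirit of Mackey, Syrgkanis and Zadik (2018). The lower bounds build on Hall and Welsh (1984) and on the sparse mixtures of Cai and Guo (2017).

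**Notation.** We write $e_j$ for the $j$-th basis vector, $u_+=\max(u,0)$, and $\|b\|_\Sigma=(b^\top\Sigma b)^{1/2}$. The letter $C$ denotes a constant that may change between appearances. The relations $a_n\lesssim b_n$ and $a_n\ll b_n$ mean $a_n\le Cb_n$ and $a_n/b_n\to0$. Limits are taken as $n,p\to\infty$. The distribution may change with $n$, but the constants in the assumptions may not.

## 2 Tail Index Regression with Covariate-Dependent Thresholds

### 2.1 Regularized Estimation

Take a deterministic baseline $w>0$, which need not be large, and let $n$ be the number of observations with $Y_i>w$. Given $n$, these observations are i.i.d., and all probabilities refer to their conditional law. Define
$$T=\log(Y/w),\quad W=\alpha(X)T,\quad S(t\mid x)=\mathbb P(W>t\mid X=x),\quad\Sigma=\mathbb E[XX^\top].$$

**Assumption 1** (Approximate Pareto Tail). *We have $\alpha(x)=\exp(x^\top\theta_0)$ with $\|\theta_0\|_0\le s_0$ and $s_0\ge1$. For constants $A\ge0$, $\rho>0$ and a measurable function $c(\cdot)$ with values in $[C_1^{-1},C_1]$,*
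$$|S(t\mid x)-c(x)e^{-t}|\le Ae^{-(1+\rho)t}\qquad\text{for all }t\ge0\text{ and all }x.\tag{2.1}$$

**Assumption 2** (Baseline Design). *$\|X\|_\infty\le M$ and $\lambda_{\min}(\Sigma)\ge C_2^{-1}$.*

**Assumption 3** (Linear Forms). *$\mathbb E\exp\{(X^\top b)^2/K_0^2\}\le2$ whenever $\|b\|_\Sigma\le1$.*

The model of STW is the case $A=0$, with $w=w_n$ and $n=n_0$. For $A>0$, Assumption 1 covers the conditional Hall class
$$\mathbb P(Y>y\mid X=x)=y^{-\alpha(x)}\{\tilde c(x)+O(y^{-\rho\alpha(x)})\},$$
when the remainder is uniform and $\alpha,\tilde c$ are bounded away from zero and infinity. In that case $w$ can be held fixed. Then $n$ is of the order of the full sample size, and Assumptions 2 and 3 follow from the same conditions on the whole population.

No smoothness or sparsity is required of $c(\cdot)$. Assumption 3 places no bound on $\lambda_{\max}(\Sigma)$, so uncentered binary covariates are allowed.

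Split the sample into parts $\mathcal D_1,\mathcal D_2,\mathcal D_3$ of size $n/3$, and let $\mathbb E_k$ denote the average over $\mathcal D_k$. Choose a level $v_1>0$ and a sufficiently large constant $c_\lambda$. Put
$$m_1=\frac n3e^{-v_1},\qquad\lambda=c_\lambda\sqrt{\frac{\log p}{m_1}},\qquad\epsilon_n=\sqrt{\frac{s_0\log p}{m_1}}+Ae^{-\rho v_1}.$$
With $\mu=v_1/2$, the pilot is a quantile regression of $\log T$ at the probability $1-e^{-\mu}$:
$$\check\theta\in\arg\min_\theta\ \mathbb E_1\big[e^\mu\{\log(T_i/\mu)+X_i^\top\theta\}_+-X_i^\top\theta\big]+\lambda\|\theta\|_1.\tag{2.2}$$
It defines the threshold $\hat w(x)=w\exp(v_1e^{-x^\top\check\theta})$. The regularized estimator is
$$\hat\theta\in\arg\min_\theta\ e^{v_1}\mathbb E_2\Big[1\{Y_i>\hat w(X_i)\}\Big\{e^{X_i^\top\theta}\log\frac{Y_i}{\hat w(X_i)}-X_i^\top\theta\Big\}\Big]+\lambda\|\theta\|_1.\tag{2.3}$$
Both programs are convex.

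**Theorem 1.** *Suppose that Assumptions 1–3 hold, $v_1\to\infty$, and $s_0\log p\ll m_1$. Then, with probability tending to one,*
$$\|\hat\theta-\theta_0\|_2\lesssim\|\hat\theta-\theta_0\|_\Sigma\lesssim\epsilon_n\qquad\text{and}\qquad\lambda\|\hat\theta-\theta_0\|_1\lesssim\epsilon_n^2.$$
*If $A=0$, the same bounds hold with $v_1=0$ and $\hat w\equiv w$.*

The choice $v_1=(2\rho+1)^{-1}\log\{n/(s_0\log p)\}$ gives
$$\epsilon_n\asymp\tau_n:=\Big(\frac{s_0\log p}{n}\Big)^{\rho/(2\rho+1)},$$
and requires only $s_0\log p\ll n$.

The pilot is misspecified because it ignores $c(\cdot)$, and we show only that its error is $O(1/v_1)$. This is enough to make the exceedance probabilities comparable across most values of $x$, which prevents the loss of rank.

### 2.2 Debiased Estimation and Inference

A single coefficient has a smaller standard error than the whole vector, so it tolerates less approximation bias. We therefore use a second level $v_2\ge v_1$. Define
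$$L=v_2-v_1,\quad m_2=\frac n3e^{-v_2},\quad\hat W_i=e^{X_i^\top\hat\theta}T_i,\quad I_i=e^{v_1}1\{\hat W_i>v_1\}.$$
The weights $(h_i)_{i\in\mathcal D_3}$ are computed at the lower level. For a sufficiently large constant $c_h$, they solve
$$\min_h\ \mathbb E_3[I_ih_i^2]\quad\text{s.t.}\quad\|\mathbb E_3[I_ih_iX_i]-e_j\|_\infty\le\lambda,\quad\mathbb E_3[I_ih_i^4]\le c_h,\tag{2.4}$$
with $h_i=0$ if $I_i=0$. The score is evaluated at the upper level. For $\beta\ge0$, combine the first two Laguerre polynomials into
$$\phi_\beta(t)=(1-t)+\beta(1-2t+t^2/2),$$
and let $\psi_i=e^{v_2}1\{\hat W_i>v_2\}\phi_\beta(\hat W_i-v_2)$. The debiased estimator and its variance estimator are
$$\tilde\theta_j=\hat\theta_j+\mathbb E_3[h_i\psi_i],\qquad\hat V_j=(1+\beta^2)\,\mathbb E_3[I_ih_i^2].\tag{2.5}$$
The choice $\beta=0$ gives the Pareto likelihood score. The choice $\beta=L+1/2$ cancels the bias that is quadratic in $X_i^\top(\hat\theta-\theta_0)$, at the price of a larger variance.

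**Theorem 2.** *Suppose that the conditions of Theorem 1 hold, $\epsilon_n(\log n)^2\to0$, $m_2\to\infty$, and $\beta\in\{0,L+1/2\}$. Then, for each $j$,*
$$\tilde\theta_j-\theta_{0j}=(\hat V_j/m_2)^{1/2}Z_n+O_p(B_n),\qquad Z_n\overset d\to\mathcal N(0,1),$$
*where*
$$B_n=\begin{cases}Ae^{-\rho v_2}+(1+L)\epsilon_n^2,&\beta=0,\\[2pt](1+L)Ae^{-\rho v_2}+\epsilon_n^2,&\beta=L+1/2.\end{cases}$$
*With probability tending to one, $\hat V_j/(1+\beta^2)$ lies between two positive constants. In particular, if $\sqrt{m_2}\,B_n\ll1+\beta$, then*
$$\sqrt{m_2}\,\hat V_j^{-1/2}(\tilde\theta_j-\theta_{0j})\overset d\to\mathcal N(0,1).$$

**Remark 1** (On the choice of levels). The rule $\beta=0$, $v_1=v_2/2$ leaves only $m_2$ to be chosen and does not use $s_0$. For $m_2\ge(\log n)^6$, it gives a centered normal limit if
$$\sqrt{m_2}\,(m_2/n)^\rho\log n\to0\qquad\text{and}\qquad s_0\log p\,\log n\ll\sqrt n.$$
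The first condition is the usual undersmoothing requirement, up to a logarithm. The second does not involve $m_2$. By contrast, (1.1) applied to $m_2$ exceedances would force $s_0\ll n^{\rho/(2\rho+1)}$.

### 2.3 Optimality

Fix $A,\rho>0$, $C_1,C_2>1$ and $M,K_0\ge2$. Let $\mathcal P_n$ be the set of laws that satisfy Assumptions 1–3. Suppose that, for some fixed $\nu>0$,
$$2\le s_0\le p^{1/2-\nu},\qquad s_0\log p\le n^{1-\nu},\qquad\log p\le n^{1/4}.\tag{2.6}$$
Define
$$R_n=r_n+\tau_n^2+\min(r_n,\tau_n^2)\log n.$$

**Theorem 3.** *Suppose that (2.6) holds.*

*(i) Take $v_1=(2\rho+1)^{-1}\log\{n/(s_0\log p)\}$ and $v_2=(2\rho+1)^{-1}\log n$. Take $\beta=0$ if $s_0\log p\le\sqrt n$, and $\beta=L+1/2$ otherwise. Then, uniformly over $\mathcal P_n$,*
$$\|\hat\theta-\theta_0\|_2=O_p(\tau_n)\qquad\text{and}\qquad\tilde\theta_j-\theta_{0j}=O_p(R_n)\quad\text{for each }j.$$

*(ii) There is a constant $c'>0$ such that, for all large $n$ and every estimator $\vartheta$,*
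$$\sup_{P\in\mathcal P_n}P(\|\vartheta-\theta_0\|_2\ge c'\tau_n)\ge\tfrac14,\qquad\sup_{P\in\mathcal P_n}P(|\vartheta_1-\theta_{01}|\ge c'R_n)\ge\tfrac14.$$

With $\ell_n=(\log n)^{1+1/(2\rho)}$, the regimes are as follows.

| Range of $s_0\log p$ | Minimax rate for one coefficient |
|---|---|
| below $\sqrt n/\ell_n$ | $r_n$ |
| from $\sqrt n/\ell_n$ to $\sqrt n$ | $\tau_n^2\log n$ |
| from $\sqrt n$ to $\sqrt n\,\ell_n$ | $r_n\log n$ |
| above $\sqrt n\,\ell_n$ | $\tau_n^2$ |

Thus the covariate-free rate of Hall and Welsh is attainable if and only if $s_0\log p\lesssim\sqrt n/\ell_n$.

**Remark 2** (On the logarithmic factor). Variation of size $\tau_n$ in the index cannot be traced to particular covariates. As the level rises, the exceedances drift toward units with a smaller index. The average index falls by about $\tau_n^2$ per unit of level, over a distance of order $\log n$. One can accept this bias, or measure the drift with error $r_n$ and extrapolate it over the same distance. These options correspond to the two values of $\beta$, and Theorem 3(ii) shows that no method improves on the better of them.

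**Remark 3** (On the least favorable laws). The laws in the proof have a bounded tail index, and their first coordinate is an intercept. The bound also holds for the slope on a fair coin $D$, with larger $C_2$ and $K_0$. To see this, use the regressors $(DX,1)$, draw from the same laws when $D=1$, and let $T$ be standard exponential when $D=0$.

### 2.4 Extension to the Exact Pareto Model under Weaker Design Conditions

STW do not impose Assumption 3. They require only that $X^\top\Sigma^{-1}e_j$ be sub-Gaussian. For $A=0$, eight moments of this variable suffice, and the extra half power of the logarithm in (1.1) can be removed.

Split the sample into two halves. For the observations in half $k$, let $\hat\theta^{(k)}$ solve (2.3) on the other half with $v_1=0$, and let $\hat W_i=\exp(X_i^\top\hat\theta^{(k)})T_i$. Compute the weights (2.4) on each half with $I_i\equiv1$. For a cutoff $\Gamma_n$, and with $\gamma_E$ denoting Euler's constant, set
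$$\psi_i=\begin{cases}1-\hat W_i,&|h_i|\le\Gamma_n,\\-\log\hat W_i-\gamma_E,&|h_i|>\Gamma_n.\end{cases}$$
Define
$$\tilde\theta_j^{\rm ex}=\frac{\hat\theta_j^{(1)}+\hat\theta_j^{(2)}}2+\frac1n\sum_{i=1}^nh_i\psi_i,\qquad\hat V_j^{\rm ex}=\frac1n\sum_{i=1}^nh_i^2.$$
Both scores appear in STW, in separate estimators. The logarithmic score is less efficient, but it is exactly linear in $\theta$. We use it only where the weight is large.

**Theorem 4.** *(i) Suppose that Assumption 1 holds with $A=0$, Assumption 2 holds, and $\mathbb E(X^\top\Sigma^{-1}e_j)^8\le C_3$. Suppose that $s_0\log p\ll\sqrt n$, and let $\Gamma_n\to\infty$ with $\Gamma_ns_0\log p\ll\sqrt n$. Then*
$$\sqrt n\,(\hat V_j^{\rm ex})^{-1/2}(\tilde\theta_j^{\rm ex}-\theta_{0j})\overset d\to\mathcal N(0,1)\qquad\text{and}\qquad\hat V_j^{\rm ex}\le(\Sigma^{-1})_{jj}+o_p(1).$$

*(ii) Suppose that (2.6) holds and $s_0\log p\ge\sqrt n$. There is $c'>0$ such that, for all large $n$ and every estimator $\vartheta_1$, some exactly Pareto law $P\in\mathcal P_n$ has*
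$$P(|\vartheta_1-\theta_{01}|\ge c's_0\log p/n)\ge1/4.$$

## 3 Summary

Covariate-dependent thresholds make high-dimensional tail index regression valid when the tail is only approximately Pareto. One level gives the optimal rate for the coefficient vector. A second, higher level gives normal inference and the optimal rate for a single coefficient.

The rate-optimal levels depend on $\rho$ and $s_0$, and we have not studied adaptation to these quantities. We also do not know whether Assumption 3 can be dropped when $A>0$.

# Supplementary Appendix

## S Proof of Main Theorems

Sections S.1–S.4 prove the theorems, using the lemmas in Section S.5. All inequalities are asserted for large $n$.

Assumption 1 gives a constant $C_S\ge1$ such that
$$C_S^{-1}e^{-t}\le S(t\mid x)\le C_Se^{-t}\qquad\text{for all }t\ge0.\tag{S.1}$$
The upper bound is immediate. The lower bound follows from (2.1) once $Ae^{-\rho t}\le1/(2C_1)$, and from monotonicity of $S$ for smaller $t$.

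Assumption 3 bounds the fourth moment of $X^\top b/\|b\|_\Sigma$. The Paley–Zygmund inequality therefore gives $c_1>0$ such that
$$\mathbb P(|X^\top b|\ge\|b\|_\Sigma/2)\ge2c_1\qquad\text{for all }b.\tag{S.2}$$

### S.1 Proof of Theorem 1

Step 1 bounds the pilot error. Step 2 uses that bound to control the bias and curvature of (2.3). Step 3 concludes.

*Step 1 (pilot).* When $\theta$ moves from $\theta_0$ to $\theta_0+b$, the loss in (2.2) changes by $\mathbb E_1f_i(X_i^\top b)$, where
$$f_i(u)=e^\mu\big[\{\log(W_i/\mu)+u\}_+-\{\log(W_i/\mu)\}_+\big]-u.$$
This function is $e^\mu$-Lipschitz, and $e^{2\mu}/(n/3)=1/m_1$. Its conditional mean $F(u)=\mathbb E[f_i(u)\mid X_i=x]$ satisfies $F'(u)=e^\mu S(\mu e^{-u}\mid x)-1$ almost everywhere.

Let $\ell=\log(2C_S)$ and take $\mu\ge2\ell$. We use (S.1), the inequality $e^{-u}\ge1-u$, and the inequality $e^{-u}\le1-u/2$ on $[0,1]$. They give
$$F'\le-\tfrac12\ \text{ on }(-\infty,-2\ell/\mu],\qquad F'\ge1\ \text{ on }[2\ell/\mu,\infty),\qquad|F'|\le C_Se^{2\ell}\ \text{ in between}.$$
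Hence $F(u)\ge|u|/2-C/v_1$. By (S.2),
$$\mathbb Ef_i(X_i^\top b)\ge c_1\|b\|_\Sigma/2-C/v_1.$$
Since $\lambda\sqrt{s_0}\to0$, Lemma S.2 applies with $r=1$, $c_0=c_1/4$ and $\eta=C/v_1$. With probability tending to one,
$$v_1\|\check\theta-\theta_0\|_\Sigma\le C,\tag{S.3}$$
where $C$ does not depend on $c_\lambda$.

*Step 2 (bias and curvature).* Condition on a realization of $\mathcal D_1$ that satisfies (S.3). For an observation in $\mathcal D_2$, write
$$\Delta=X^\top(\theta_0-\check\theta),\quad a=e^\Delta,\quad Z=W-av_1,\quad I=e^{v_1}1\{Z>0\},\quad H=e^{v_1|\Delta|}.$$
Every fixed moment of $H$ is bounded, by (S.3) and Assumption 3. Also $e^{v_1(1-a)}\le H$.

The loss in (2.3) changes by $\mathbb E_2[I\{Z(e^{X^\top b}-1)-X^\top b\}]$. Because $e^u-1-u\ge\min(u^2,1)/3$, this change is at least $\mathbb E_2f(X^\top b)$, where
$$f(u)=I(Z-1)u+IZ\min(u^2,1)/3.$$
The function $f$ is Lipschitz with constant $\xi=I(1+2Z)$. By (S.1),
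$$\mathbb E\xi^2\le C\,\mathbb Ee^{2v_1-av_1}\le Ce^{v_1}\mathbb EH\le Ce^{v_1}.$$
So $\lambda$ meets the requirement of Lemma S.2 when $c_\lambda$ is large.

In the linear part of $f$, the leading term of (2.1) cancels:
$$\big|\mathbb E[I(Z-1)\mid X]\big|=e^{v_1}\Big|\int_{av_1}^\infty S(t\mid X)\,dt-S(av_1\mid X)\Big|\le2Ae^{-\rho v_1}H^{1+\rho}.$$
By the Cauchy–Schwarz inequality, $|\mathbb E[I(Z-1)X^\top b]|\le CAe^{-\rho v_1}\|b\|_\Sigma$.

For the other part, (S.3) and Chebyshev's inequality give $C_*$ with $\mathbb P(v_1|\Delta|>C_*)\le c_1$. On $\{v_1|\Delta|\le C_*\}$ we have $v_1(a-1)\le2C_*$, so $\mathbb E[IZ\mid X]\ge C_S^{-1}e^{-2C_*}$. Intersecting this event with the one in (S.2) shows that, for $\|b\|_\Sigma\le1$,
$$\mathbb E\big[IZ\min\{(X^\top b)^2,1\}/3\big]\ge\frac{c_1e^{-2C_*}}{12C_S}\|b\|_\Sigma^2=:2c_0\|b\|_\Sigma^2.$$

*Step 3 (conclusion).* For $\|b\|_\Sigma\le1$, Step 2 gives
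$$\mathbb Ef(X^\top b)-2\lambda\sqrt{C_2s_0}\,\|b\|_\Sigma\ge2c_0\|b\|_\Sigma^2-C\epsilon_n\|b\|_\Sigma\ge c_0\|b\|_\Sigma^2-C\epsilon_n^2.$$
Apply Lemma S.2 with $r=2$ and $\eta=C\epsilon_n^2$. Its set $\mathcal B$ lies in $\{\|b\|_\Sigma\le1\}$ because $\epsilon_n\to0$. This proves the bounds.

If $A=0$ and $v_1=0$, no pilot is needed. Steps 2 and 3 then apply with $I=1$, $Z=W$ and $\mathbb E[W\mid X]=1$. ∎

### S.2 Proof of Theorem 2

Step 1 studies the weights, and Step 2 computes the conditional moments of the score. Steps 3 and 4 treat the bias and the leading term.

Condition on a realization of $\mathcal D_1\cup\mathcal D_2$ for which the bounds of Theorem 1 hold. Write $\delta=\theta_0-\hat\theta$, $\Delta_i=X_i^\top\delta$ and $a_i=e^{\Delta_i}$, so that $\hat W_i=W_i/a_i$.

Let $G=\{x:|x^\top\delta|\le\epsilon_n\log n\}$. Assumption 3 gives $\mathbb P(X\notin G)=o(n^{-2})$. Hence all covariates in $\mathcal D_3$ lie in $G$ with probability tending to one. Since $v_2\le\log n$,
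$$(1+v_2)|a_i-1|=o(1)\qquad\text{uniformly over }X_i\in G.\tag{S.4}$$

*Step 1 (weights).* Let $q(x)=\mathbb E[I_i\mid X_i=x]$. By (S.1) and (S.4), $1/(2C_S)\le q\le2C_S$ on $G$. Put $u^*=\Sigma^{-1}e_j$, so that $\|u^*\|_\Sigma^2\le C_2$, and consider
$$h_i^*=1\{X_i\in G\}\,X_i^\top u^*/q(X_i).$$
Then $\mathbb E(I_ih_i^*)^2\le Ce^{v_1}$ and
$$\|\mathbb E[I_ih_i^*X_i]-e_j\|_\infty\le M\{C_2\mathbb P(X\notin G)\}^{1/2}=o(\lambda).$$
Lemma S.1, with $f_i(u)=I_ih_i^*u$ and $R=1$, shows that $h^*$ satisfies the first constraint in (2.4) with probability tending to one.

The averages $\mathbb E_3[I_ih_i^{*4}]$ and $\mathbb E_3[I_i1\{X_i\in G\}]$ have bounded means and variances $O(1/m_1)$. Thus, with probability tending to one, (2.4) is feasible and $\mathbb E_3I_i\le C$. The Cauchy–Schwarz inequality and the two constraints then give
$$\frac{(1-\lambda)^2}{M^2\,\mathbb E_3I_i}\le\mathbb E_3[I_ih_i^2]\le(c_h\mathbb E_3I_i)^{1/2}.\tag{S.5}$$
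This proves the claim about $\hat V_j$.

Let $\mathcal G$ be generated by $\mathcal D_1$, $\mathcal D_2$ and $(X_i,I_i)_{i\in\mathcal D_3}$. The weights and all the events above are $\mathcal G$-measurable, and we work on those events. Given $\mathcal G$, the variables $\psi_i$ are independent.

*Step 2 (conditional moments).* Let $\phi$ be a polynomial of degree at most eight, and let $\|\phi\|$ be the sum of its absolute coefficients. Let $E$ be a standard exponential variable. For $X\in G$, integration by parts and (2.1) give
$$\begin{aligned}\mathbb E[1\{\hat W>v_2\}\phi(\hat W-v_2)\mid X]&=\phi(0)S(av_2\mid X)+\int_0^\infty\phi'(t)S(av_2+at\mid X)\,dt\\&=c(X)e^{-av_2}\big\{\mathbb E\phi(E/a)+O(\|\phi\|Ae^{-\rho v_2})\big\},\end{aligned}$$
where $a$ is held fixed in $\mathbb E\phi(E/a)$. Divide by $S(av_1\mid X)=c(X)e^{-av_1}\{1+O(\epsilon_n)\}$. For $r\in\{1,2,4\}$ this yields
$$\mathbb E[\psi_i^r\mid\mathcal G]=I_ie^{(r-1)v_2}\Big[e^{-L(a_i-1)}\mathbb E\phi_\beta^r(E/a_i)\{1+O(\epsilon_n)\}+O\big((1+\beta)^rAe^{-\rho v_2}\big)\Big].\tag{S.6}$$

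Direct calculation gives $\mathbb E\phi_\beta(E/a)=y+\beta y^2$ with $y=1-1/a$. By (S.4) and Taylor's theorem,
$$e^{-L(a-1)}(y+\beta y^2)=\Delta+(\beta-L-\tfrac12)\Delta^2+O\{(1+L)^2|\Delta|^3\},$$
and the right side is $O(|\Delta|)$. Hence $\mathbb E[\psi_i\mid\mathcal G]=I_i(\Delta_i+\varrho_i)$, where
$$|\varrho_i|\lesssim|\beta-L-\tfrac12|\Delta_i^2+(1+L)^2|\Delta_i|^3+\epsilon_n|\Delta_i|+(1+\beta)Ae^{-\rho v_2}.\tag{S.7}$$

Orthonormality of the Laguerre polynomials gives $\mathbb E\phi_\beta^2(E)=1+\beta^2$. The squared conditional mean of $\psi_i$ is $I_ie^{v_1}o(1+\beta^2)$, and $v_1\le v_2$. So (S.6) also gives, uniformly in $i$,
$$\operatorname{Var}(\psi_i\mid\mathcal G)=I_ie^{v_2}(1+\beta^2)\{1+o(1)\},\qquad\mathbb E[\psi_i^4\mid\mathcal G]\lesssim I_ie^{3v_2}(1+\beta^2)^2.\tag{S.8}$$

*Step 3 (bias).* Let $N_n=\mathbb E_3[h_i(\psi_i-\mathbb E[\psi_i\mid\mathcal G])]$. Then
$$\tilde\theta_j-\theta_{0j}=N_n+(\mathbb E_3[I_ih_iX_i]-e_j)^\top\delta+\mathbb E_3[I_ih_i\varrho_i].$$
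The second term is at most $\lambda\|\delta\|_1\lesssim\epsilon_n^2$ in absolute value.

For $r=0,1,2,3$, Assumption 3 gives $\mathbb E[I_i1\{X_i\in G\}\Delta_i^{2r}]\lesssim\epsilon_n^{2r}$. The Cauchy–Schwarz and Markov inequalities, with (S.5), then give $\mathbb E_3[I_i|h_i||\Delta_i|^r]=O_p(\epsilon_n^r)$. Since $(1+L)^2\epsilon_n\to0$, (S.7) shows that the third term is $O_p(B_n)$.

*Step 4 (leading term).* By (S.8), $\operatorname{Var}(N_n\mid\mathcal G)=\{1+o(1)\}\hat V_j/m_2$. The sum of the conditional fourth moments of the summands of $N_n$, divided by the square of this variance, is at most
$$\frac{C\,\mathbb E_3[I_ih_i^4]}{m_2\,(\mathbb E_3[I_ih_i^2])^2}\lesssim\frac1{m_2}\to0.$$
Lyapunov's theorem, applied conditionally on $\mathcal G$, and bounded convergence show that $Z_n=(m_2/\hat V_j)^{1/2}N_n\overset d\to\mathcal N(0,1)$. ∎

### S.3 Proof of Theorem 3

With the levels in part (i), $\epsilon_n\asymp\tau_n$, $m_2^{-1/2}\asymp e^{-\rho v_2}=r_n$ and $L\le\log n$. By (2.6), $\tau_n(\log n)^2\to0$. Theorem 2 gives the error $O_p(r_n+\tau_n^2\log n)$ for $\beta=0$, and $O_p(r_n\log n+\tau_n^2)$ for $\beta=L+1/2$. Moreover, $\tau_n^2\le r_n$ exactly when $s_0\log p\le\sqrt n$. Theorems 1 and 2 hold along every sequence of laws in $\mathcal P_n$, so part (i) follows.

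For part (ii), Steps 1–3 construct and analyze a family of laws. Step 4 proves the bound for the vector. Steps 5–7 prove the bound for $\theta_{01}$, according to which term of $R_n$ is largest.

In Steps 5–7 we use Le Cam's argument. Suppose that two mixtures of $n$-fold laws from $\mathcal P_n$ are within total variation $1/2$, and that their values of $\theta_{01}$ differ by $2x$. Then every estimator errs by at least $x$ with probability at least $1/4$ under one of these laws.

*Step 1 (construction).* Let $\mathsf U$ be the law under which $X_1=1$ and $X_2,\dots,X_p$ are independent and uniform on $[-\sqrt3,\sqrt3]$. Put $s=s_0-1$. Take $s$ disjoint blocks of size $p_1=\lfloor(p-1)/s\rfloor$ in $\{2,\dots,p\}$. Let $J$ consist of one index from each block, chosen independently and uniformly. Let $g$ be the density of $U=s^{-1/2}\sum_{l\in J}X_l$, and note that $\mathbb P(|U|>u)\le2e^{-u^2/2}$.

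Choose $\zeta\in\{\tau_n,\min(\tau_n,\sqrt{r_n})\}$, $\iota\in\{-1,0,1\}$ and a small constant $c_*>0$. Constants $C$ below do not depend on $c_*$. Define
$$\gamma=c_*\zeta,\qquad v=\rho^{-1}\log(1/\zeta),\qquad z=U+\iota\gamma.$$
By (2.6), $\gamma$ is bounded by a negative power of $n$, and $v\asymp\log n$. The density of $z$ is $g_\iota(z)=g(z-\iota\gamma)$.

For $|z|\le\log n$, set
$$\alpha_z=e^{\gamma z},\qquad v_z=v-\frac2\rho\log(1+|z|)>0,\qquad\kappa_z=\frac12\Big\{1-\frac{g_\iota(-z)}{g_\iota(z)}\Big\},$$
with $\kappa_z=0$ if $\iota=0$. For $|z|>\log n$, set $\alpha_z=1$, $v_z=v$ and $\kappa_z=0$.

We use $\iota=\pm1$ only when $s_0\log p\ge\sqrt n$. In that case $s\ge n^{1/4}/2$, and Lemma S.3 applies. In all cases, therefore,
$$|\alpha_z-1|+|\kappa_z|\le C\gamma(1+|z|)^2=Cc_*e^{-\rho v_z}\qquad\text{for }|z|\le\log n.\tag{S.9}$$

Let $f_z$ be the density with hazard rate $1$ on $[0,v_z)$ and $\alpha_z$ on $[v_z,\infty)$. Let $\tilde f_z$ be the density equal to $e^{-t}$ on $[0,v_z)$, to $e^{-v_z}$ on $[v_z,v_z+1)$, and to zero afterwards. Under $Q_J$, let $X\sim\mathsf U$ and let $T$ have the conditional density
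$$f(t\mid z)=(1-\kappa_z)f_z(t)+\kappa_z\tilde f_z(t).$$
This is nonnegative because $\tilde f_z\le Cf_z$ and $\kappa_z\to0$ uniformly.

Let $P_J$ be $Q_J$ conditioned on $|z|\le\log n$. The excluded event has probability $o(1/n)$, so the total variation distance between $P_J^n$ and $Q_J^n$ tends to zero.

*Step 2 ($P_J$ belongs to $\mathcal P_n$).* Under $P_J$ we have $\alpha_z=\exp(X^\top\theta_J)$. Here $\theta_J$ has first coordinate $\iota\gamma^2$, equals $\gamma/\sqrt s$ on $J$, and vanishes elsewhere.

Take $c(x)=(1-\kappa_z)e^{(\alpha_z-1)v_z}$, which tends to one uniformly. Condition (2.1) is equivalent to
$$|e^{\alpha_zt}\,\mathbb P(T>t\mid z)-c(x)|\le Ae^{-\rho\alpha_zt}\qquad\text{for all }t\ge0.\tag{S.10}$$
The left side is zero for $t\ge v_z+1$. It is at most $C|\kappa_z|$ on $[v_z,v_z+1]$, and it equals $|e^{(\alpha_z-1)t}-c(x)|$ on $[0,v_z]$. For $t\le v_z+1$, (S.9) thus bounds it by
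$$Cc_*e^{-\rho v_z}(2+v_z-t)\le Cc_*e^{-\rho t}\le Cc_*e^{-\rho\alpha_zt}.$$
So (S.10) holds for small $c_*$.

Under $\mathsf U$ we have $\Sigma=I_p$. Replacing $X_1$ by an independent random sign does not change the law of $(X^\top b)^2$. After this replacement, each coordinate has moment generating function at most $e^{t^2/2}$. Hence
$$\mathbb E\exp\{t(X^\top b)^2\}\le(1-2t)^{-1/2}\qquad\text{for }\|b\|_2\le1,\ 0\le t<1/2.$$
The density of $X$ under $P_J$ relative to $\mathsf U$ is $1+o(1)$, except on a set of vanishing probability where it is zero. It follows that $\|b\|_\Sigma=\{1+o(1)\}\|b\|_2$ uniformly in $b$, and that the expectation in Assumption 3 is at most $\sqrt2+o(1)$. Assumptions 2 and 3 therefore hold.

*Step 3 (the support is hidden).* Let $\bar g(z)=\{g_\iota(z)+g_\iota(-z)\}/2$. On $|z|\le\log n$ we have $g_\iota(1-\kappa_z)=\bar g$. The function $g_\iota\kappa_z$ is odd in $z$, while $\tilde f_z$ is even in $z$. So the marginal density of $T$ under $Q_J$ is
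$$\bar f(t)=\int\bar g(z)f_z(t)\,dz.\tag{S.11}$$
In particular, it is the same for $\iota=1$ and $\iota=-1$. Since $f_z(t)\ge e^{-t}/2$ for $z\le0$, we have $\bar f(t)\ge e^{-t}/4$.

Direct integration gives
$$\int(f_z-e^{-t})^2e^t\,dt=e^{-v_z}\frac{(\alpha_z-1)^2}{2\alpha_z-1},\qquad\int(\tilde f_z-e^{-t})^2e^t\,dt\le Ce^{-v_z}.$$
Using (S.9) and $\zeta^2e^{-v}\le\tau_n^{2+1/\rho}=s_0\log p/n$, we obtain
$$\chi:=\mathbb E\int\{f(t\mid z)-e^{-t}\}^2e^t\,dt\le C\gamma^2e^{-v}\,\mathbb E(1+|z|)^{4+2/\rho}\le Cc_*^2\frac{s\log p}n.\tag{S.12}$$

Let $\bar Q=\mathsf U\otimes\bar f$. The density of $Q_J$ relative to $\bar Q$ is $\Lambda=f(t\mid z)/\bar f(t)$. It has $\mathsf U$-mean one for every $t$, and
$$\mathbb E_{\bar Q}(\Lambda-1)^2=\int\frac{\operatorname{Var}\{f(t\mid z)\}}{\bar f(t)}\,dt\le4\chi.$$
For small $c_*$, Lemma S.4 gives
$$\mathrm{TV}(\mathbb E_JP_J^n,\bar Q^n)\to0.\tag{S.13}$$

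*Step 4 (the vector).* Take $\iota=0$ and $\zeta=\tau_n$. Let $Q_0=\mathsf U\otimes\mathrm{Exp}(1)$, so that $\mathrm{KL}(Q_J^n,Q_0^n)\le n\chi$. Consider the event $\mathcal E=\{\|\vartheta-\theta_J\|_2\le\gamma/2\}$.

If $\theta_J$ and $\theta_{J'}$ are within $\gamma/2$ of the same point, then $|J\cap J'|\ge s/2$. Thus, when the data are independent of $J$, the probability of $\mathcal E$ is at most $2^sp_1^{-s/2}\le p^{-s/5}$. When the data are drawn from $Q_J^n$, the data-processing inequality then gives
$$\mathbb P(\mathcal E)\le\frac{n\chi+\log2}{(s\log p)/5}\le\frac12$$
for small $c_*$. Passing from $Q_J$ to $P_J$ proves the bound for the vector.

*Step 5 (the term $\tau_n^2$).* Suppose that $\tau_n^2\ge r_n$, so that $s_0\log p\ge\sqrt n$. Take $\zeta=\tau_n$ and $\iota=\pm1$. By (S.11) and (S.13), both mixtures approach the same law $\bar Q^n$. Their values of $\theta_{01}$ differ by $2c_*^2\tau_n^2$.

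*Step 6 (the logarithmic term).* Take $\iota=0$ and $\zeta^2=\min(\tau_n^2,r_n)$, and suppose that $\zeta^2\log n\ge r_n$. Let $v_*=(2\rho+1)^{-1}\log n$. Then
$$e^{-\rho v_*}=r_n,\qquad r_n^2e^{-v_*}=1/n,\qquad v=v_*/2+O(\log\log n).$$
We construct a member of $\mathcal P_n$ that is close to $\bar Q$ and has a nonzero intercept.

With $\delta_z=\alpha_z-1$, the hazard rate of $\bar f$ is
$$H(t)=1+\frac{\mathbb E[\delta_z1\{t\ge v_z\}e^{-\delta_z(t-v_z)_+}]}{\mathbb E[e^{-\delta_z(t-v_z)_+}]}.$$
It lies in $[3/4,5/4]$ for all $t$. For $t\le2\log n$, the exponential factors are $1+o(1)$ uniformly in $z$.

For $t\le v$ and $|z|\le\log n$, we have $(t-v_z)_+\le2|z|/\rho$. Hence
$$\delta_ze^{-\delta_z(t-v_z)_+}=\gamma z+O\{\gamma^2(1+|z|)^3\}.$$
The term $\gamma z$ integrates to zero over the symmetric set $\{|z|\le\log n,\ v_z\le t\}$. So $H(t)=1+O(\gamma^2)$ on $[0,v]$.

For $v\le t\le2\log n$, differentiation shows that $-H'(t)$ is the variance of $\delta_z$ under the law reweighted by $e^{-\delta_z(t-v_z)}$. This variance is $\{1+o(1)\}\operatorname{Var}(\delta_z)=\{1+o(1)\}\gamma^2$. With $\alpha_*=H(v_*)$, we conclude that
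$$\alpha_*=1-\{1+o(1)\}\gamma^2v_*/2,\qquad|H(t)-\alpha_*|\le C\gamma^2(1+|t-v_*|)\quad\text{for }t\le2\log n.\tag{S.14}$$

Under $P_*$, let $X\sim\mathsf U$, and let $T$ be independent of $X$ with hazard rate $H(\min(t,v_*))$. The parameter of this law is $(\log\alpha_*,0,\dots,0)$. The function
$$e^{\alpha_*t}P_*(T>t)=\exp\int_0^{\min(t,v_*)}\{\alpha_*-H(u)\}\,du$$
equals a constant $1+o(1)$ for $t\ge v_*$. For $t\le v_*$, by (S.14) and $\gamma^2\le c_*^2e^{-\rho v_*}$, it differs from that constant by at most
$$C\gamma^2(1+v_*-t)^2\le Cc_*^2e^{-\rho t}\le Cc_*^2e^{-\rho\alpha_*t}.$$
Hence $P_*\in\mathcal P_n$ for small $c_*$.

The laws $P_*$ and $\bar Q$ have the same hazard rate up to $v_*$. Writing the Kullback–Leibler divergence in terms of hazard rates gives
$$\begin{aligned}\mathrm{KL}(P_*,\bar Q)&=\int_{v_*}^\infty P_*(T>t)\Big\{\alpha_*\log\frac{\alpha_*}{H(t)}-\alpha_*+H(t)\Big\}dt\\&\le Ce^{-v_*}\int_{v_*}^\infty e^{-3(t-v_*)/4}\{H(t)-\alpha_*\}^2dt\\&\le C\gamma^4e^{-v_*}+Cn^{-3/2}\ \le\ \frac{Cc_*^4+o(1)}n.\end{aligned}$$
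In the last line we split the integral at $2\log n$ and used (S.14).

By Pinsker's inequality and (S.13), $P_*^n$ and $\mathbb E_JP_J^n$ are within total variation $1/2$ for small $c_*$. Their intercepts are $\log\alpha_*$ and $0$. By (S.14), these differ by a constant multiple of $\min(\tau_n^2,r_n)\log n$.

*Step 7 (the term $r_n$).* This is the bound of Hall and Welsh (1984). Compare $Q_0$ with the law under which $X\sim\mathsf U$ and $T$ is independent of $X$, with hazard rate $1$ before $v_*$ and $1-c_*r_n$ afterwards. The left side of (S.10) is at most $Cc_*r_n(v_*-t)_+\le Cc_*e^{-\rho t}$, so this law belongs to $\mathcal P_n$. Its divergence from $Q_0$ is at most $Cc_*^2r_n^2e^{-v_*}=Cc_*^2/n$. The intercepts differ by at least $c_*r_n$. ∎

### S.4 Proof of Theorem 4

Steps 1–3 prove part (i), and Step 4 proves part (ii). When $A=0$, the $W_i$ are standard exponential and independent of the covariates.

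*Step 1 (initial estimators and weights).* Use Lemma S.2 with
$$f(u)=(W-1)u+W\min(u^2,1)/3,\qquad r=2,\quad c_0=1/6,\quad\eta=6C_2s_0\lambda^2.$$
On $\mathcal B$ we have $|X^\top b|\le2M\eta/\lambda\to0$. Hence $\mathbb Ef(X^\top b)=\|b\|_\Sigma^2/3$ there, and (S.16) holds. Writing $\delta_k=\theta_0-\hat\theta^{(k)}$, we obtain
$$\|\delta_k\|_\Sigma^2+\lambda\|\delta_k\|_1\lesssim s_0\log p/n\tag{S.15}$$
with probability tending to one. These are the rates of STW. For $i$ in half $k$, put $\Delta_i=X_i^\top\delta_k$. Then $\max_i|\Delta_i|=o_p(1)$.

The weights $h_i^*=X_i^\top\Sigma^{-1}e_j$ are feasible with probability tending to one, by Lemma S.1 and Chebyshev's inequality. Comparison with these weights, and the first inequality in (S.5), give
$$(1-\lambda)^2/M^2\le\hat V_j^{\rm ex}\le(\Sigma^{-1})_{jj}+o_p(1).$$

*Step 2 (remainders).* Let $\omega_i=1-W_i$ if $|h_i|\le\Gamma_n$, and $\omega_i=-\log W_i-\gamma_E$ otherwise. Since $\hat W_i=W_ie^{-\Delta_i}$,
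$$\psi_i=\omega_i+\Delta_i+1\{|h_i|\le\Gamma_n\}\big\{(1-e^{-\Delta_i}-\Delta_i)+(W_i-1)(1-e^{-\Delta_i})\big\}.$$
Multiply by $h_i$ and average over half $k$.

By (2.4) and (S.15), the term $\Delta_i$ contributes $\delta_{kj}+O_p(s_0\log p/n)$. The first term in braces is $O(\Delta_i^2)$, so by Markov's inequality it contributes $O_p(\Gamma_ns_0\log p/n)$. The contribution of the second term in braces is centered given the other half and all covariates. Its conditional variance is at most $Cn^{-1}\hat V_j^{\rm ex}\max_i\Delta_i^2=o_p(1/n)$. Therefore
$$\tilde\theta_j^{\rm ex}-\theta_{0j}=\frac1n\sum_{i=1}^nh_i\omega_i+o_p(n^{-1/2}).$$

*Step 3 (leading term).* The weights depend only on the covariates. Given the covariates, the $\omega_i$ are independent and centered, with variance $1$ or $\pi^2/6$ and bounded fourth moments. The second constraint in (2.4) gives
$$\frac1n\sum_ih_i^21\{|h_i|>\Gamma_n\}\le c_h/\Gamma_n^2\to0.$$
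So the conditional variance of the leading term is $\{\hat V_j^{\rm ex}+o(1)\}/n$. The same constraint verifies Lyapunov's condition, and part (i) follows.

*Step 4 (lower bound).* Use the construction of Section S.3 with $\gamma=c_*\sqrt{s_0\log p/n}$, $\iota=\pm1$ and $v_z\equiv0$. The first inequality in (S.9) still holds.

Now let $Q_J$ have density $(1-\kappa_z)f_z(t)$ relative to $\mathsf U\otimes dt$. This is a probability density because $g_\iota\kappa_z$ is odd. Given $X$, the variable $T$ is exponential with rate $\alpha_z$, and the design has density $1+o(1)$ relative to $\mathsf U$. After conditioning on $|z|\le\log n$, the law is exactly Pareto. It belongs to $\mathcal P_n$ by the design argument in Step 2 of Section S.3.

The marginal density of $T$ is (S.11) for both signs of $\iota$. The ratio $\Lambda=(1-\kappa_z)f_z/\bar f$ has $\mathsf U$-mean one for each $t$, and
$$\mathbb E_{\bar Q}(\Lambda-1)^2\le4\,\mathbb E\int\{(1-\kappa_z)f_z(t)-e^{-t}\}^2e^t\,dt\le C\gamma^2.$$
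By Lemma S.4, both mixtures approach $\bar Q^n$ when $c_*$ is small. Their intercepts differ by $2c_*^2s_0\log p/n$, and Le Cam's argument proves part (ii). ∎

### S.5 Auxiliary Lemmas and Their Proofs

In Lemmas S.1 and S.2, $(f_i,\xi_i,X_i)_{i\le N}$ are i.i.d. and Assumption 2 holds. Each $f_i:\mathbb R\to\mathbb R$ is $\xi_i$-Lipschitz with $f_i(0)=0$, and $\mathbb E\xi_i^2\le\sigma^2$. We write $\mathbb E_N$ for the sample average.

**Lemma S.1** (Uniform deviation). *For $p\ge2$ and $R>0$, with probability at least $1-2/\log p$,*
$$\mathcal Z:=\sup_{\|b\|_1\le R}|(\mathbb E_N-\mathbb E)f_i(X_i^\top b)|\le9MR\sigma\sqrt{\log p/N}.$$

*Proof.* Let $\varepsilon_i$ be independent random signs. The contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) states that
$$\mathbb E\sup_{t\in\mathcal T}\Big|\sum_i\varepsilon_i\varphi_i(t_i)\Big|\le2\,\mathbb E\sup_{t\in\mathcal T}\Big|\sum_i\varepsilon_it_i\Big|$$
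for bounded $\mathcal T\subset\mathbb R^N$ and 1-Lipschitz $\varphi_i$ with $\varphi_i(0)=0$. After symmetrization, apply it conditionally with $t_i=\xi_iX_i^\top b$. The sub-Gaussian maximal inequality then gives
$$\mathbb E\mathcal Z\le4R\,\mathbb E\|\mathbb E_N[\varepsilon_i\xi_iX_i]\|_\infty\le4MR\sigma\sqrt{2\log(2p)/N}\le8MR\sigma\sqrt{\log p/N}.$$
Replacing observation $i$ by an independent copy changes $\mathcal Z$ by at most $MR(\xi_i+\xi_i')/N$. The Efron–Stein inequality gives $\operatorname{Var}\mathcal Z\le2M^2R^2\sigma^2/N$, and Chebyshev's inequality completes the proof. ∎

**Lemma S.2** (Localization). *Let $\mathcal L$ be a random convex function on $\mathbb R^p$ such that $\mathcal L(\theta_0+b)-\mathcal L(\theta_0)\ge\mathbb E_Nf_i(X_i^\top b)$ for all $b$, where $\|\theta_0\|_0\le s_0$. Let $\lambda\ge36M\sigma\sqrt{\log p/N}$. For $c_0,\eta>0$ and $r\in\{1,2\}$, put*
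$$\mathcal B=\{b:c_0\|b\|_\Sigma^r+\lambda\|b\|_1\le2\eta\}.$$
*Suppose that*
$$\mathbb Ef_i(X_i^\top b)-2\lambda\sqrt{C_2s_0}\,\|b\|_\Sigma\ge c_0\|b\|_\Sigma^r-\eta\qquad\text{for all }b\in\mathcal B.\tag{S.16}$$
*Then, with probability at least $1-2/\log p$, the function $\mathcal L+\lambda\|\cdot\|_1$ attains its minimum, and all minimizers lie in $\theta_0+\mathcal B$.*

*Proof.* Sparsity and Assumption 2 give
$$\|\theta_0+b\|_1-\|\theta_0\|_1\ge\|b\|_1-2\sqrt{C_2s_0}\,\|b\|_\Sigma.$$
Lemma S.1 with $R=2\eta/\lambda$ bounds the empirical deviation on $\mathcal B$ by $\eta/2$. On the boundary of $\mathcal B$, the penalized objective therefore exceeds its value at $\theta_0$ by at least $2\eta-\eta-\eta/2>0$. The set $\mathcal B$ is a compact convex neighborhood of zero, so the claim follows from convexity. ∎

The last two lemmas use the notation of Section S.3.

**Lemma S.3** (Density of a uniform sum). *For all large $s$ and $|u|\le s^{1/4}$, $|(\log g)'(u)|\le C(1+|u|)^2$.*

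*Proof.* The density $g$ is even and log-concave, and it is continuously differentiable for $s\ge3$. Take $u\ge0$ and put $\ell=-(\log g)'(u)\ge0$. Log-concavity gives $g(y+1)\le e^{-\ell}g(y)$ for $y\ge u$. Hence $\mathbb P(U>u+1)\le e^{-\ell}$.

Divide the $s$ summands into $k=\lceil(1+u)^2\rceil$ groups of nearly equal size. Uniformly in $u$, $s/k\to\infty$. By the central limit theorem, each group sum exceeds $\sqrt{s/k}$ with probability at least $1/10$. If all of them do, then $U>\sqrt k\ge u+1$. Thus $\ell\le k\log10$. ∎

**Lemma S.4** (Mixture over supports). *Suppose that (2.6) holds. Let $Q_J$ have density $\Lambda(X_J,t)$ relative to $\bar Q=\mathsf U\otimes\bar f$. Suppose that $\Lambda$ is symmetric in the $s$ coordinates of $X_J$ and has $\mathsf U$-mean one for each $t$. If*
$$\chi_0:=\mathbb E_{\bar Q}(\Lambda-1)^2\le\nu s\log p/n,$$
*then $\mathrm{TV}(\mathbb E_JQ_J^n,\bar Q^n)\to0$.*

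*Proof.* Let $J'$ be an independent copy of $J$. The overlap $K=|J\cap J'|$ is binomial with parameters $s$ and $1/p_1$.

For a symmetric square-integrable function of $s$ i.i.d. variables, the variance of its conditional mean given $K$ of them is at most $K/s$ times its variance (Hoeffding, 1948, Theorem 5.1). For fixed $t$, the covariance of $\Lambda(X_J,t)$ and $\Lambda(X_{J'},t)$ is the variance of such a conditional mean. Integrating over $t$ gives
$$0\le\mathbb E_{\bar Q}[\Lambda(X_J,T)\Lambda(X_{J'},T)]\le1+K\chi_0/s.$$
Consequently,
$$1+\chi^2(\mathbb E_JQ_J^n,\bar Q^n)\le\mathbb E(1+K\chi_0/s)^n\le\mathbb E\,p^{\nu K}\le\exp(sp^\nu/p_1)\le\exp(4p^{-\nu})\to1.$$
The total variation distance therefore tends to zero. ∎
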